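\documentclass[runningheads,a4paper]{llncs}
\usepackage[margin=1.33in]{geometry}
\usepackage{amsmath,amssymb}
\providecommand{\keywords}[1]{\par\addvspace\baselineskip
\noindent\textbf{Keywords:}\enspace\ignorespaces#1}
\newcommand{\dist}{\operatorname{dist}}

\begin{document}
\mainmatter

\title{Routing Involutions And Sparse Permutations On A Pyramid}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Routing Involutions And Sparse Permutations On A Pyramid}
\institute{}
\maketitle

\begin{abstract}
In the \textit{routing via matching} model, every vertex of a graph holds a pebble and one step swaps the pebbles along a matching. On a worst-case permutation, a pyramid of fixed dimension $d\ge2$ is no faster than its base mesh, up to a constant factor. We ask which permutations it routes quickly. We give an explicit formula, tight up to a factor depending only on $d$, for the routing time of every involution. The formula is the largest distance to be traveled plus an $\ell^{d/(d-1)}$ measure of the overlap between the direct routes. It holds for all permutations in off-line store-and-forward routing, while under matchings it can fail for permutations that are not involutions. We deduce that arbitrary permutations moving at most $k\ge2$ of the $N$ pebbles need $\Theta(\log N+k^{1/d}\log^{1-1/d}(2N/k))$ matchings in the worst case.

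\keywords{Routing, Pyramids, Involutions, Sparse Permutations}
\end{abstract}

\section{Routing Involutions And Sparse Permutations On A Pyramid}

Routing via matchings is due to Alon, Chung and Graham \cite{acg}. Each vertex $u$ of a connected graph $G$ starts with a pebble, also called $u$, whose destination is $\pi(u)$ for some permutation $\pi$. In one step we pick a matching and exchange the two pebbles on each of its edges. The \textit{routing time} $rt(G,\pi)$ is the least number of steps after which all pebbles are at their destinations. We also use the \textit{packet time} $pt(G,\pi)\le rt(G,\pi)$. It is defined in the same way, except that a vertex may hold any number of pebbles and, in a step, every edge may carry one pebble in each direction. All schedules are off-line.

Banerjee and Richards \cite{br} routed every permutation of the $d$-dimensional pyramid on $N$ vertices in $O(dN^{1/d})$ steps, by reducing to involutions (permutations with only 1-cycles and 2-cycles). The base mesh alone satisfies the same bound, although the diameter of the pyramid is only logarithmic. Here we determine how much the upper levels help on each individual involution. The closest earlier work we know is that of Miller and Stout \cite{ms} on the two-dimensional pyramid computer. Their read and write operations pipeline $k$ items through $h$ levels in $O(h+\sqrt{kh})$ steps, which anticipates the upper bound of Theorem~\ref{thm:sparse} for $d=2$. Routing a few pebbles is studied for trees in \cite{brs}, and for general graphs with extra storage in \cite{dev}. On general graphs, computing $rt(G,\pi)$ is NP-hard \cite{ksy}, while $pt(G,\pi)$ can be approximated within a constant by linear programming \cite{st}. Neither result describes which instances are fast on a given graph.

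The pyramid $\triangle=\triangle_{m,d}$ has vertices $(l,x)$ with $0\le l<m$ and $x\in\{0,\dots,2^l-1\}^d$. The vertices with a given $l$ form \textit{level} $l$ and are joined as a $d$-dimensional mesh. For $l>0$ the vertex $(l,x)$ is also joined to its parent $(l-1,\lfloor x/2\rfloor)$. Level $m-1$ is the base, and $2^{d(m-1)}\le N<2\cdot2^{d(m-1)}$. The \textit{multi-grid} $\triangle'$ is the subgraph in which the only child joined to $(l,x)$ is $(l+1,2x)$. Throughout, $m\ge2$, the dimension $d\ge2$ is fixed, implied constants depend only on $d$, and logarithms are binary. We put $q=d/(d-1)$.

Write $\ell(u)$ for the level of $u$, and $u_i$ for its ancestor on level $i\le\ell(u)$. A vertex counts as its own ancestor and descendant. Two vertices on a level are \textit{close} if each of their coordinates differs by at most 1. The \textit{meeting level} of $u\ne v$ is the largest $\lambda\le\min(\ell(u),\ell(v))$ for which $u_\lambda$ and $v_\lambda$ are close. Their \textit{arch} is the set of ancestors of $u$ or $v$ on levels $\ge\lambda$; it stands in for a shortest path. For example, in $\triangle_{4,2}$ the vertices $(3,(0,0))$ and $(3,(4,0))$ have meeting level 1 and an arch of six vertices.

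Let $X\neq\emptyset$ be the set of pebbles moved by $\pi$. For $u\in X$ let $A_u$ be the arch of $u$ and $\pi(u)$. For $S\subseteq X$ and a vertex $w$, let $c_S(w)$ be the number of $u\in S$ with $w\in A_u$. Define
\[
D=\max_{u\in X}\dist(u,\pi(u)),\qquad
\Phi=\max_{\emptyset\ne S\subseteq X}\Big(\frac1{|S|}\sum_w c_S(w)^q\Big)^{1/q}.
\]
For $d=2$ this reads $\Phi^2=\max_S|S|^{-1}\sum_{u,u'\in S}|A_u\cap A_{u'}|$.

\begin{theorem}\label{thm:main}
Fix $d\ge2$. Every permutation $\pi\ne\mathrm{id}$ of $\triangle_{m,d}$ satisfies $pt(\triangle,\pi)=\Theta(D+\Phi)$. If $\pi$ is an involution, then also
\[
rt(\triangle,\pi)=\Theta(D+\Phi)\qquad\text{and}\qquad rt(\triangle',\pi)=\Theta(D+\Phi).
\]
\end{theorem}

\begin{proof}
If $c$ arches share a vertex and only $T$ steps are available, we show that half of these pebbles spend $\Omega((c/T)^{1/(d-1)})$ steps getting past it. Adding these delays gives the lower bound. For the upper bound we construct routes whose detours have the same total size, and then turn them into matchings.

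\paragraph{Geometry.}
Place $(l,x)$ at the point $\varphi(l,x)=(2^{-l}x,2^{-l})\in\mathbb R^{d+1}$, and use the maximum norm. We call the first $d$ coordinates horizontal and the last one the height. Every edge at a vertex of level $l$ has length at most $2^{-l}$. The descendants of $(i,x)$ have horizontal positions in $2^{-i}(x+[0,1)^d)$.

If $u\ne v$ have meeting level $\lambda$, then
\begin{equation}\label{eq:far}
\|\varphi(u)-\varphi(v)\|\ge2^{-\lambda-1}.
\end{equation}
Indeed, if $\lambda<\min(\ell(u),\ell(v))$, then $u_{\lambda+1}$ and $v_{\lambda+1}$ differ by at least 2 in some coordinate. Otherwise either $u,v$ are distinct vertices of level $\lambda$, or their heights differ by at least $2^{-\lambda-1}$.

A walk of $n$ edges from $u$ has length at most $\sum_{j<n}2^{j-\ell(u)}<2^{n-\ell(u)}$. By (\ref{eq:far}) and symmetry,
\begin{equation}\label{eq:arch}
\max(\ell(u),\ell(v))-\lambda\le\dist(u,v),\qquad\text{so}\qquad |A_u|\le4\dist(u,\pi(u)).
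\end{equation}

\paragraph{The lower bound.}
Clearly $pt(\triangle,\pi)\ge D$. To obtain $\Phi$ we use a discrete form of the classical length--area argument. Suppose a packet schedule of $T$ steps delivers the pebbles of $S\subseteq X$.

Let $u\in S$, and let $\lambda$ be the meeting level of $u$ and $\pi(u)$. For $\lambda\le i\le\ell(u)+1$, let $\theta_i$ be the first step after which the pebble is at distance at least $2^{-i-1}$ from $\varphi(u)$. This step exists by (\ref{eq:far}), and $1\le\theta_{i+1}\le\theta_i\le T$. For $w=u_i\in A_u$, the \textit{passage} of $u$ at $w$ consists of the steps $\theta_{i+1},\dots,\theta_i$. Let $t(u,w)$ be the number of these steps. For the other vertices of $A_u$, define passages in the same way by running the schedule backwards from $\pi(u)$. Telescoping and (\ref{eq:arch}) give
\begin{equation}\label{eq:time}
\sum_{w\in A_u}t(u,w)\le2T+|A_u|\le6T.
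\end{equation}

Fix $w$ on level $i$. The moves made by a pebble during its passage at $w$ have total length more than $2^{-i-2}$. Each of them has an endpoint $z$ within distance $2^{-i-1}$ of a descendant of $w$. Thus $z$ has height less than $2^{1-i}$, so it lies on a level $i+j$ with $j\ge0$, and the move has length at most $2^{-i-j}$. Also, the horizontal distance from $z$ to $w$ is less than $2^{1-i}$. For each $j$ this leaves $O(2^{jd})$ possible vertices $z$, and each takes part in $O(T)$ moves of the whole schedule.

Suppose $n$ pebbles of $S$ have a passage at $w$ of at most $t$ steps, where $t>0$ is real. In each such passage the moves with $2^j>8t$ have total length at most $2^{-i-3}$. The remaining moves therefore give
\[
n\,2^{-i-3}\le\sum_{j\ge0:\ 2^j\le8t}O(2^{jd}T)\,2^{-i-j}=O(Tt^{d-1}2^{-i}),
\]
where we used $d\ge2$. So $n\le K_0Tt^{d-1}$ for a constant $K_0$. Hence at least half of the $c_S(w)$ passages at $w$ take more than $(c_S(w)/(2K_0T))^{q-1}$ steps. Summing over $w$ and using (\ref{eq:time}),
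\begin{equation}\label{eq:lower}
\sum_w c_S(w)^q\le2(2K_0T)^{q-1}\cdot6T|S|=O(T^q|S|).
\end{equation}
This proves $pt(\triangle,\pi)=\Omega(D+\Phi)$, and with it the other two lower bounds.

\paragraph{Ranks.}
For the upper bounds, let $T=2^J$ be the least power of two that is at least $D+\Phi$. We first order $X$ by the smallest-last rule of \cite{mb}. For every nonempty $S\subseteq X$,
\[
\sum_{u\in S}\sum_{w\in A_u}c_S(w)^{q-1}=\sum_wc_S(w)^q\le\Phi^q|S|.
\]
Starting from $S=X$, put last a pebble that minimizes the inner sum, delete it, and repeat. For $w\in A_u$, let the \textit{rank} $r_u(w)$ be the position of $u$ in this order among the pebbles whose arches contain $w$. Then $\sum_{w\in A_u}r_u(w)^{q-1}\le\Phi^q\le T^q$. Setting $\tau_u(w)=(r_u(w)/T)^{1/(d-1)}$, we get
\begin{equation}\label{eq:tau}
\sum_{w\in A_u}\tau_u(w)\le T.
\end{equation}
In particular $\tau_u(w)\le T$, and so $c_X(w)\le T^d$ for all $w$.

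\paragraph{Boxes.}
A \textit{block} of side $2^j$ on level $l$ is the set of level-$l$ descendants of a vertex of level $l-j$. Two blocks on a level are nested or disjoint. A pebble $u\in X$ with meeting level $\lambda$ will cross over towards its destination on level
\[
L=\min(\lambda+J,\,m-1).
\]
Call $u$ a \textit{climber} if $\ell(u)>L$; in that case $L=\lambda+J$. On each level $l\in[L,\ell(u)]$ we give a climber a block in which to make its detour.

Put $\sigma_L=T$. For $L<l\le\ell(u)$, let $\sigma_l$ be the least number in $\{1,2,4,\dots,T\}$ such that
\begin{equation}\label{eq:sigma}
\tau_u(u_{l-j})\le2^j\quad\text{whenever }\sigma_l\le2^j\le T.
\end{equation}
The value $T$ always qualifies, so $\sigma_l$ exists, and (\ref{eq:sigma}) holds for $l=L$ too.

If $l>L$ and $\sigma_l=2^j>1$, minimality gives $2^j<2\tau_u(u_i)$ for $i=l-j+1$. We charge $\sigma_l$ to this $i$. Since $i$ and $j$ determine $l$, the charges to one $i$ are distinct powers of two. Their sum is therefore less than $4\tau_u(u_i)$. By (\ref{eq:arch}) at most $D$ levels $l>L$ have $\sigma_l=1$, so (\ref{eq:tau}) gives $\sum_l\sigma_l\le T+D+4T\le6T$.

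Now smooth the sequence by setting $s_l=\max_{l'}\sigma_{l'}2^{-|l-l'|}$. Each $s_l$ is a power of two with $\sigma_l\le s_l\le T$. Consecutive values differ by a factor of at most 2, and
\begin{equation}\label{eq:sum}
s_L=T,\qquad\sum_l s_l\le3\sum_l\sigma_l\le18T.
\end{equation}
The \textit{box} $B_l(u)$ is the block of side $s_l$ that contains $u_l$. Counting boxes with multiplicity, we claim that
\begin{equation}\label{eq:pack}
\text{a block of side $s\le T$ contains at most $Ts^{d-1}$ boxes.}
\end{equation}
Let the block consist of the level-$l$ descendants of $w$, and let $s=2^j$. If it contains $B_l(u)$, then $w=u_{l-j}$ and $\sigma_l\le s$. So $r_u(w)\le Ts^{d-1}$ by (\ref{eq:sigma}). Distinct pebbles have distinct ranks at $w$, which proves the claim.

\paragraph{Crowded vertices.}
For $x,y$ on one level, let $P(x,y)$ be the mesh path that corrects coordinates $1,\dots,d$ in this order. On each of its $d$ segments, $d-1$ coordinates are constant and are copied from $x$ or $y$. Hence, if $x,y$ are independent and uniform in a block $B$ of side $s$, and $B'\subseteq B$ is a block of side $s'$,
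\begin{equation}\label{eq:hit}
\Pr[P(x,y)\text{ meets }B']\le d\,(s'/s)^{d-1}.
\end{equation}
Boxes of many different sizes may contain the same vertex, so using uniformly random paths in all boxes could lose a factor $\log T$. We avoid this by steering around such vertices.

Give a box of side $s'$ the weight $(s')^{1-d}$, and let $K=4^{d+2}d$. A vertex is \textit{$s$-crowded} if the boxes of side at most $s$ that contain it have total weight more than $KT$. In a block $B$ of side $s\le T$, call a pair $(x,y)$ \textit{bad} if $P(x,y)$ contains an $s$-crowded vertex.

Every box of side at most $s$ that meets $B$ lies inside $B$. By (\ref{eq:pack}) and (\ref{eq:hit}), the expected total weight of those met by $P(x,y)$ is at most $Ts^{d-1}\cdot ds^{1-d}=dT$. By Markov's inequality, at most a fraction $d/K$ of the pairs are bad. Call $x$ \textit{good for $B$} if $(x,y)$ is bad for at most a quarter of all $y\in B$. The fraction of vertices of $B$ that are not good is then at most $4d/K=4^{-d-1}$.

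Say that a random element of a finite set is \textit{$\alpha$-uniform} if each value has at most $\alpha$ times its uniform probability. Let $u$ be a climber and $L<l\le\ell(u)$. The parent of a uniform vertex of $B_l(u)$ is uniform on a block of side $\max(1,s_l/2)$ containing $u_{l-1}$. This side lies between $s_{l-1}/4$ and $s_{l-1}$, so the parent is $4^d$-uniform in $B_{l-1}(u)$. It fails to be good for that box with probability at most $1/4$.

Independently for each $l\in[L,\ell(u)]$, choose a \textit{portal} $p_l$ uniformly among the vertices that are good for $B_l(u)$ and, if $l>L$, whose parent is good for $B_{l-1}(u)$. At least half of $B_l(u)$ qualifies, so $p_l$ is 2-uniform in $B_l(u)$.

\paragraph{The routes.}
We now build a random walk from each $u\in X$ to $v=\pi(u)$, in five rounds. Let $Q$ and $Q'$ be the blocks of level-$L$ descendants of $u_\lambda$ and $v_\lambda$. Both have side $\rho=2^{L-\lambda}\le T$. The rounds describe only the walk; its timing is decided later.

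In round one, a climber follows $P(u,p_{\ell(u)})$. Any other pebble first descends to level $L$, if it is not already there. Its first move down is from $x$ to the child $2x+(1,\dots,1)$, and each later one is from $y$ to $2y$. It arrives at some $u'\in Q$ and then follows $P(u',p)$, where $p$ is uniform in $Q$.

Round two involves only climbers. For $l=\ell(u)-1,\dots,L$, the pebble moves from $p_{l+1}$ to its parent $x$. Both $x$ and $p_l$ are good for $B_l(u)$. So for at least half of all $y\in B_l(u)$, neither $(x,y)$ nor $(p_l,y)$ is bad. We pick such a $y$ uniformly as an intermediate destination, in the spirit of \cite{vb}. The pebble follows $P(x,y)$ and then the reverse of $P(p_l,y)$. It ends the round at $p=p_L\in B_L(u)=Q$.

Every pebble has now reached a vertex $p$ that is 2-uniform in $Q$. Repeat the whole construction independently with destinations in place of sources. This uses the same arches and ranks, but has its own climbers, boxes and crowded vertices. It gives a walk from $v$ to a vertex $p'$ that is 2-uniform in $Q'$. Round three follows $P(p,p')$, and rounds four and five follow this second walk backwards. By (\ref{eq:sum}) the complete walk has $O(T)$ edges.

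\paragraph{The load.}
We show that the expected number of walks through any vertex $z$ is $O(T)$. By symmetry it suffices to consider the first three rounds.

In round one, $z$ lies on the descent of at most one proper ancestor, since the power of two dividing its first coordinate determines that ancestor. So at most two descents visit $z$, and at most two of the mesh paths of this round start at any vertex. Each such path runs in a block of some side $s\le T$ and has a 2-uniform end. By (\ref{eq:hit}), the paths with a given $s$ contribute at most $4s^d\cdot ds^{1-d}=4ds$. The sum over powers of two $s\le T$ is $O(T)$.

In round two, consider a detour in a box $B$ of side $s$. The pairs $(x,y)$ and $(p_l,y)$ are $4^{d+1}$-uniform in $B\times B$. By (\ref{eq:hit}) the detour visits $z$ with probability $O(s^{1-d})$, a constant times the weight of $B$. It never visits $z$ if $z\notin B$ or if $z$ is $s$-crowded. Take the largest $s\in\{1,2,4,\dots,T\}$ for which $z$ is not $s$-crowded; if there is none, no detour visits $z$. All boxes whose detours can visit $z$ contain it and have side at most this $s$. Their total weight is at most $KT$, so they contribute $O(T)$.

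In round three, the path $P(p,p')$ visits $z$ with probability at most $4d\rho^{1-d}$, by the argument for (\ref{eq:hit}). It can do so only if $L=\ell(z)$ and $u_\lambda$ is close to $z_\lambda$. For a given $\rho$ this leaves at most $3^d$ choices of $w=u_\lambda$. Each has $c_X(w)\le4\rho^d$. For $\rho=T$ this follows from $c_X(w)\le T^d$. For $\rho<T$ we have $L=m-1$, so $w$ has fewer than $2\rho^d$ descendants, and each is the source of one pebble and the destination of one. Thus each $\rho$ contributes $O(\rho)$, and the total is $O(T)$.

\paragraph{A packet schedule.}
Shorten every possible walk to a simple path. Let $M=O(T)$ bound the number of vertices on a path. We select one path per pebble by the rounding argument of Beck and Fiala \cite{bf}; a similar step appears in \cite{st}.

Treat the path probabilities as variables. They sum to 1 for each pebble, and their sum over the paths through a vertex, its \textit{load}, is $O(T)$. Suppose $F>0$ variables lie strictly between 0 and 1. They belong to at most $F/2$ pebbles, and fewer than $F/2$ vertices lie on more than $2M$ of their paths. Preserving the sums of these pebbles and the loads of these vertices imposes fewer than $F$ linear equations. So we can move the $F$ variables, subject to these equations, until one reaches 0 or 1. Repeat until all variables are integers. The load of a vertex changes only after at most $2M$ of its variables remain fractional, so it grows by at most $2M$. We obtain paths with $O(T)$ edges each, of which $O(T)$ pass through any vertex.

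We now use the theorem of Leighton, Maggs and Rao \cite{lmr}: packets with prescribed simple paths of at most $a$ edges, at most $c$ of which use any edge, can be delivered in $O(a+c)$ steps, with one packet per edge per step and with edge queues of size bounded by an absolute constant. This gives $pt(\triangle,\pi)=O(T)$. Note that if the sources are distinct and the destinations are distinct, then such a schedule on a pyramid keeps fewer than $b$ packets at each vertex, where $b$ depends only on $d$.

\paragraph{From packets to matchings.}
We first observe that, in a graph of bounded degree, an involution whose pairs are at bounded distance can be routed in $O(1)$ steps. Join each pair by a shortest path. Each path meets $O(1)$ others, so the paths split into $O(1)$ classes of disjoint paths. The end pebbles of a path with $r$ edges can be exchanged in $2r-1$ steps, with all inner pebbles restored. We call such an operation a \textit{local exchange}.

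The ends of an edge of $\triangle$ are at distance at most $d+1$ in $\triangle'$. So each step on $\triangle$ is a local exchange on $\triangle'$, and for every permutation
\begin{equation}\label{eq:multi}
rt(\triangle,\pi)\le rt(\triangle',\pi)=O(rt(\triangle,\pi)).
\end{equation}

It remains to route an involution $\pi$ on $\triangle$. The idea is to store the queue of a vertex among its descendants. Fix a constant $h$ with $2^{dh}\ge2b$. One local exchange handles all 2-cycles whose ends are at distance at most $4h$. If any others remain, then $m>h$. Split them into $O(1)$ classes so that, within a class, any two distinct ends are at distance more than $4h$. We route one class at a time and call its pebbles \textit{marked}.

Let $\triangle^*$ consist of levels $0,\dots,m-h-1$, and let $z^*$ be the nearest ancestor of $z$ in $\triangle^*$. For $z\in\triangle^*$ let $R(z)$ be the set of its $2^{dh}$ descendants exactly $h$ levels below it. These sets are pairwise disjoint.

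For each 2-cycle $(u\,v)$ of the class, take the path from $u$ to $v$ found above, apply $z\mapsto z^*$, and shorten the result to a simple path. This map sends neighbors to equal or adjacent vertices, and every vertex has $O(1)$ preimages. So the new paths have $O(T)$ edges, $O(T)$ of them pass through any vertex, and all their ends are distinct. By \cite{lmr} there is a packet schedule of $O(T)$ steps in $\triangle^*$ that carries each $u$ from $u^*$ to $v^*$. Let the partner $v$ wait at $v^*$. Then no vertex ever holds more than $b$ marked pebbles.

We simulate this schedule, keeping a marked pebble in $R(z)$ whenever the schedule has it at $z$. One local exchange sets this up: each marked pebble is within distance $2h$ of the required set, so the swaps can be chosen disjoint. To simulate a step, pair each pebble that moves to a vertex $z$ with its own unmarked pebble in $R(z)$. This is possible because at most $b$ pebbles arrive and $R(z)$ contains at least $b$ unmarked ones. The pairs are disjoint and at distance at most $2h+1$, so one local exchange suffices.

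At the end, partners $u$ and $v$ both lie in $R(v^*)$. Swap all partners by a local exchange, and then apply all the earlier matchings of this class in reverse order, as in \cite{acg,nen}. Each unmarked pebble retraces its own moves, and each marked pebble retraces those of its partner. Thus exactly the 2-cycles of the class have been routed. Each class takes $O(T)$ steps, so $rt(\triangle,\pi)=O(T)=O(D+\Phi)$. \qed
\end{proof}

The formula is easy to evaluate up to a constant. Let $Y=\max_u\sum_{w\in A_u}r_u(w)^{q-1}$ for the greedy order above. Then $Y\le\Phi^q\le qY$, because the ranks at a vertex are distinct and $\sum_{r=1}^c r^{q-1}\ge c^q/q$.

If at most $C$ arches share a vertex, then (\ref{eq:arch}) gives $\Phi^q\le4DC^{q-1}$. So such an involution can be routed in $O(D+C^{1/d}D^{1-1/d})$ steps, whereas keeping the pebbles on $C$ arches with a common vertex would take $\Omega(C)$ steps.

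Next we find the worst case for a given number of moved pebbles. Here the permutations are arbitrary.

\begin{theorem}\label{thm:sparse}
Fix $d\ge2$ and let $2\le k\le N$. The maximum of $rt(\triangle_{m,d},\pi)$ over all permutations that move at most $k$ pebbles is
\[
\Theta\Big(\log N+k^{1/d}\log^{1-1/d}\frac{2N}{k}\Big).
\]
The same holds for $rt(\triangle',\pi)$ and for $pt(\triangle,\pi)$.
\end{theorem}

\begin{proof}
Every cycle is a product of two involutions of its own elements \cite{acg}. So for the upper bound we may assume that $\pi$ is an involution moving at most $k$ pebbles. We have $D\le2m=O(\log N)$. An arch has at most two vertices on a level, so the values of $c_S$ on one level sum to at most $2|S|$. A vertex $h$ levels above the base has $c_S(w)\le\min(k,4\cdot2^{dh})$. Therefore
\[
\Phi^q\le2\sum_{h=0}^{m-1}\min(k,4\cdot2^{dh})^{q-1}=O\Big(k^{q-1}\log\frac{2N}k\Big).
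\]
Here the terms with $2^{dh}<k$ are bounded by a geometric series, and there are at most $\log(2N/k)$ other terms. Since $(q-1)/q=1/d$, Theorem~\ref{thm:main} gives the upper bound.

For the lower bound, let $h\ge0$ be largest with $2\cdot2^{dh}\le k$. Then $g=m-1-h\ge1$ and $\log(2N/k)\le1+dg$. Let $S$ be the block $\{0,\dots,2^h-1\}^d$ of the base, so that $|S|>k/2^{d+1}$. Let $\pi$ exchange each $x\in S$ with $x+(2^{m-2},0,\dots,0)$. It moves $2|S|\le k$ pebbles.

Each pair has meeting level 1, since all vertices of level 1 are close and the ancestors on level 2, if there are any, differ by 2 in the first coordinate. By (\ref{eq:arch}), $D\ge\max(1,m-2)=\Omega(\log N)$. The $g$ vertices $(l,0)$ with $1\le l\le g$ lie on the arch of every pebble of $S$, so $\Phi^q\ge g|S|^{q-1}$. Theorem~\ref{thm:main} now gives the lower bound. \qed
\end{proof}

For $d=2$ the bound is $\Theta(\log N+\sqrt{k\log(2N/k)})$, so the square root of the number of levels that arises in pipelining is unavoidable. Taking $k=N$ shows that the bound of \cite{br} is tight for each fixed $d\ge2$.

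The logarithmic factor comes from clustering. Suppose every vertex on level $l$ has $O(1+k2^{-dl})$ moved pebbles among its descendants. The same calculation then gives $\Phi^q=O(m+k^{q-1})$ for both involutions, so $O(\log N+k^{1/d})$ steps suffice.

Finally, the formula for $rt$ in Theorem~\ref{thm:main} does not extend to all permutations. The obstruction is a winding count of the kind used for cycles in \cite{lly}.

\begin{theorem}\label{thm:rot}
There is a permutation of $\triangle_{m,2}$ with $D=1$ and $\Phi\le2$ whose routing time is $\Omega((2^m/m)^{1/4})$.
\end{theorem}

\begin{proof}
The base splits into $n=2^{m-2}$ concentric square cycles. Let $\pi$ advance each of them counterclockwise by one position. Then $D=1$ and $A_u=\{u,\pi(u)\}$. Every vertex lies on at most two arches, so $\Phi\le2$.

Draw each vertex at its horizontal position and each edge as a segment. Choose a point $o$ inside the innermost cycle and on none of these segments. Give each directed edge the signed angle it subtends at $o$, measured in full turns. Consider a routing with $T$ steps. The two moves in a swap have opposite angles, so the angles of all moves sum to zero.

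Close the trajectory of each $u\in X$ by the edge from $\pi(u)$ to $u$. The other trajectories are already closed. We obtain closed walks of at most $T+1$ edges whose winding numbers about $o$ sum to $-n$. Each winding number has absolute value at most $T+1$, so at least $n/(T+1)$ of them are nonzero.

A walk with nonzero winding number has an edge whose angle is at least $1/(T+1)$ in absolute value. If such an edge has an end on level $l$, then it has length $O(2^{-l})$, so that end is within distance $O(T2^{-l})$ of $o$. Over all levels there are $O(mT^2)$ such vertices, and each is visited by at most $T+1$ pebbles. Hence $n/(T+1)=O(mT^3)$, which gives the stated bound. \qed
\end{proof}

\end{document}
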